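# How Far Can You Scale Your EMA?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling rule replaces $\kappa$ training steps by one step on a $\kappa$ times larger batch. Busbridge et al. (2023) gave such a rule for training in which an Exponential Moving Average (EMA) of the model supplies the targets. They proved it valid for vanishing learning rates and observed that it eventually breaks. We determine where every method must break. For learning rate $\eta$, curvature at most $L$, and a non-expansive teacher with momentum $\rho\ge1-\eta L$, the threshold is exactly
$$\kappa_\star=\frac{2}{\sqrt{\eta L(1-\rho)}}.$$
Above it, no first-order algorithm can in general predict the end of a long run, however many gradients it evaluates in parallel. At every integer scaling below it, a new rule reproduces the whole trajectory with vanishing error and no additional gradient evaluations. We prove this for convex students after a small-batch warm-up, for linear models whose gradient noise has an effect of order one, and for slowly moving non-convex models. Linear learning rate scaling can already diverge beyond $2/(\eta L)$. We also find the exact threshold for all smaller momenta.

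## 1 Introduction

Larger batches shorten training only if they lead to the same model in fewer sequential steps. For Stochastic Gradient Descent (SGD), the usual prescription multiplies the learning rate and the batch size by the same factor $\kappa$ (Goyal et al., 2017).

Many methods also maintain a *teacher*, an EMA of the *student* being trained, which produces the student's targets. Examples include semi-supervised learning (Tarvainen & Valpola, 2017), BYOL (Grill et al., 2020), and target networks in reinforcement learning (Lillicrap et al., 2016). We use the model of Busbridge et al. (2023).

**Definition 1.1 (Reference Run).** Let $p=(\theta,\zeta)$ collect the student and teacher parameters, let $f(\theta,\zeta)$ be the loss, and put $g=\nabla_\theta f$. With $0\le\rho<1$ and $\beta=1-\rho$, the reference run is
$$\theta_{k+1}=\theta_k-\eta\,\big(g(p_k)+\xi_k(p_k)\big),\qquad \zeta_{k+1}=\rho\,\zeta_k+\beta\,\theta_k. \tag{1}$$
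The minibatch noises $\xi_k(\cdot)$ are independent random functions with mean zero.

The EMA Scaling Rule of Busbridge et al. uses learning rate $\kappa\eta$ and momentum $\rho^\kappa$. Their experiments show that it degrades at large $\kappa$, and that starting at a small batch size, which they call Progressive Scaling, extends its range. They leave open whether the breakdown belongs to their rule or to the training problem.

We answer this in terms of the following quantity. Throughout, $L$ bounds the student's curvature and $0<\eta L<1$.

**Definition 1.2 (Critical Scaling).**
$$\kappa_\star=\min_{0<\mu\le1}\Big(\frac1{\eta L\mu}+\frac\mu\beta\Big)=\begin{cases}\dfrac{2}{\sqrt{\eta L\beta}},&\beta\le\eta L,\\[3mm] \dfrac1{\eta L}+\dfrac1\beta,&\beta\ge\eta L.\end{cases}$$
From now on $\mu=\min\{1,\sqrt{\beta/(\eta L)}\}$ denotes the minimizer.

Our contributions are as follows.

1. We prove that no algorithm can exceed the scaling $\kappa_\star$, even for linear self-distillation with exact gradients (Theorem 2.1).
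2. We give a rule that attains every integer scaling below $\kappa_\star$ (Definition 2.2). For convex students, Progressive Scaling makes its error small over the whole run. Without noise, the bound is independent of the run's length (Theorem 2.2).
3. We show that the same rule reaches the same threshold for linear models with substantial noise (Theorem 3.1) and for slowly moving non-convex models (Theorem 3.2).

For example, take $\eta L=1/4$ and $\rho=0.9999$. The learning rate $\kappa\eta$ diverges on $f=L\theta^2/2$ once $\kappa>8$, whereas $\kappa_\star=400$. If the teacher is instead a copy of the previous student ($\rho=0$), then $\kappa_\star=5$. A slow teacher is therefore what makes bootstrapped training highly parallelizable.

## 2 The Matched-Lag Scaling Rule

We first explain where $\kappa_\star$ comes from, then state the guarantees. All proofs are in the appendices.

### 2.1 Background and an informal discussion of the threshold

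Write the Jacobian of $g$ as $\partial g=(A,-C)$. Thus $A$ is the student's Hessian and $C$ measures the teacher's influence. We consider teachers that do not amplify perturbations. Let $\|a\|_H^2=\langle a,Ha\rangle$.

**Definition 2.1 (Admissible Pair).** For a symmetric $H\succeq0$, the pair $(A,C)$ is *$H$-admissible* if $A$ is symmetric, $H\preceq A\preceq LI$, and
$$2\langle a,Cb\rangle\le\|a\|_H^2+\|b\|_H^2\quad\text{for all }a,b.$$
It is *admissible* if this holds with $H=A\succeq0$.

For the consistency loss $\frac12\mathbb E(\langle x,\theta\rangle-\langle x',\zeta\rangle)^2$ with identically distributed views $x,x'$, the displayed inequality holds with $H=A=\mathbb E\,xx^\top$ by Cauchy–Schwarz. The same argument covers on-policy linear temporal difference learning. Adding a convex labeled loss only increases $A$. The case $H=mI$ describes an $m$-strongly convex loss whose gradient is $m$-Lipschitz in the teacher, the boundary of the contractive regime in performative prediction (Perdomo et al., 2020).

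**Why there is a ceiling.** In a direction of curvature $L\mu^2$, the student trails a slowly moving target by $1/(\eta L\mu^2)$ steps. The teacher trails the student by another $1/\beta$ steps. Now arrange the coordinates in a chain, so that one gradient evaluation moves information by one site. An admissible problem can move a signal by $1/\mu$ sites on each trip around the student–teacher loop. The signal then advances one site every $1/(\eta L\mu)+\mu/\beta$ steps, and any algorithm must keep up with it.

**How to reach it.** Heavy-ball momentum $\gamma$ permits large effective steps, but it amplifies oscillations, which the teacher feeds back. The teacher's averaging suppresses them when its momentum exceeds $\gamma$. Momentum also introduces a lag. We cancel that lag with a velocity estimate that changes too slowly to affect stability.

For a sequence $y$, define
$$(\mathsf E_ry)_j=(1-r)\sum_{i\ge0}r^iy_{j-i},\qquad(\mathsf Dy)_j=y_j-y_{j-1},\qquad\Lambda_c=1+c\,\mathsf E_{1-\delta}\mathsf D,$$
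where $\delta>0$ is small. For an integer $\kappa\ge1$, put
$$\gamma=\frac{1-\mu}{1+\mu},\qquad \hat\rho=\max\Big\{0,\frac{2-\kappa\beta}{2+\kappa\beta}\Big\},\qquad d=\frac1{\kappa\beta},$$
$$\tau=\frac{1+\gamma}{2(1-\gamma)},\qquad\hat\tau=\frac{1+\hat\rho}{2(1-\hat\rho)},\qquad c_1=\tau-\frac1{2\kappa},\qquad c_2=\hat\tau-d+\frac1{2\kappa}.$$

**Definition 2.2 (Matched-Lag Scaling Rule).** Merge the minibatches in $I_j=\{\kappa j,\dots,\kappa j+\kappa-1\}$. Starting from $y_0=\theta_0$ and $y_j=\zeta_0$ for $j<0$, compute $\hat p_j=(\hat\theta_j,\hat\zeta_j)$ by
$$\hat\theta=\mathsf E_\gamma\Lambda_{c_1}y,\qquad \hat\zeta=\hat\theta-d\,\mathsf E_{\hat\rho}\Lambda_{c_2}\mathsf D\hat\theta,\qquad y_{j+1}=y_j-\eta\sum_{k\in I_j}\big(g(\hat p_j)+\xi_k(\hat p_j)\big). \tag{2}$$

Each step uses one large-batch gradient and a fixed number of parameter buffers. If the factors $\Lambda$ are dropped, the student follows heavy-ball SGD with momentum $\gamma$ and learning rate $(1-\gamma)\kappa\eta$. For $\kappa\beta\le2$, the teacher is then an EMA of the midpoints $(\hat\theta_j+\hat\theta_{j+1})/2$, and its momentum $\hat\rho$ agrees with $\rho^\kappa$ to first order. When $\beta\le\eta L$, the condition $\kappa<\kappa_\star$ says precisely that $\hat\rho>\gamma$.

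### 2.2 The exact limit of batch size scaling

A *round* is a set of simultaneous queries to $f$ and its gradient at arbitrary points. Algorithms may be randomized and know $\eta,L,\rho$ and the initialization.

**Theorem 2.1 (No method exceeds $\kappa_\star$).** For every real $\kappa>\kappa_\star$ there is $K=K(\eta,L,\rho,\kappa)$ with the following property. Take any $N,Q\ge1$ and any algorithm making at most $Q$ queries in at most $N/\kappa$ rounds. In dimension $16N^3(2Q+1)$, there are a unit vector $\theta_0=\zeta_0$ and a loss
$$f(\theta,\zeta)=\tfrac12\|P_1\theta-P_2\zeta\|^2,\qquad P_1^\top P_1=P_2^\top P_2\preceq LI,$$
whose noise-free reference run satisfies
$$\mathbb E\,\|\mathrm{output}-\theta_N\|\ge1-K/N.$$
The same bound holds for $\zeta_N$. Moreover, $\|\theta_N\|\le1+K/N$, and $\|p_{k+1}-p_k\|\le K/N$ for all $k$.

Above the threshold, an algorithm thus does asymptotically no better than returning zero.

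For all positive results, fix an integer $\kappa<\kappa_\star$ and a sufficiently small $\delta$, depending only on $\eta L,\rho,\kappa$. The horizon $N$ is a multiple of $\kappa$. The constant $K$ may depend on $\eta,L,\rho,\kappa,\delta$ and the bound $M$ in each statement. It does not otherwise depend on the problem, its dimension, or the horizon.

**Theorem 2.2 (Validity of Progressive Scaling).** Assume that:

- $g$ is continuously differentiable, and $\partial g=(A,-C)$ is $H$-admissible everywhere for one fixed $H$;
- the first two derivatives of $p\mapsto A(p)$ are bounded by $M$ in operator norm;
- $g(\theta^\star,\theta^\star)=0$ for some $\theta^\star$ with $\|\theta_0-\theta^\star\|\le M$, and $\zeta_0=\theta_0$;
- $\mathbb E\|\xi_k(p)\|^2\le\sigma^2$ for all $k,p$.

Take $n_0$ reference steps, then start the rule (2) from $p_{n_0}$. If $\varepsilon=1/n_0+(n_0+N)\sigma^2\le1/K$, then with probability at least $0.99$,
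$$\max_{0\le k<N}\|\hat p_{\lfloor k/\kappa\rfloor}-p_{n_0+k}\|\le K\varepsilon^{1/4}.$$

No strong convexity or strict contraction is assumed, so the reference run need not forget its past.

**Corollary 2.3 (The threshold is exact).** Consider noise-free runs of length $N\to\infty$ in the class of Theorem 2.2, with $M\ge1$, and allow $(1+o(1))N/\kappa$ rounds. For every integer $\kappa<\kappa_\star$, the whole trajectory can be reproduced with worst-case error $O(N^{-1/8})$. For every $\kappa>\kappa_\star$, every algorithm with a dimension-independent query budget has worst-case expected endpoint error at least $1-o(1)$.

*Proof.* Apply Theorem 2.2 with $n_0=\sqrt N+O(1)$. For the converse, apply Theorem 2.1 with a scaling strictly between $\kappa_\star$ and $\kappa$. Its instances belong to the class, with $H=A$ and $\theta^\star=0$. ∎

## 3 Gradient noise and non-convex models

We now relax, in turn, the small noise and the convexity required by Theorem 2.2.

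### 3.1 Linear models with noise of order one

When $N\sigma^2$ is of order one, noise can move the final model by a distance of order one. For linear models, the rule reproduces the particular random trajectory generated by the data. No warm-up is needed.

**Theorem 3.1 (Pathwise validity).** Let $g(p)=A(\theta-\theta^\star)-C(\zeta-\theta^\star)$ with $(A,C)$ admissible, $\zeta_0=\theta_0$, and $\|\theta_0-\theta^\star\|\le M$. Suppose $N\sigma^2\le M$ and
$$\mathbb E\|\xi_k(\theta^\star,\theta^\star)\|^2\le\sigma^2,\qquad\mathbb E\|\xi_k(p)-\xi_k(p')\|^2\le\sigma^2\|p-p'\|^2.$$
Then for all $k<N$,
$$\mathbb E\|\hat p_{\lfloor k/\kappa\rfloor}-p_k\|^2\le K\,\frac{\log^3(k+2)}{k+1}.$$

### 3.2 Slowly moving non-convex models

The next result only makes assumptions near the reference run. The parameters may travel a distance of order one, so the Hessian and the features can change substantially.

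**Theorem 3.2 (Validity for slow runs).** Let the noise vanish, and suppose $\|p_{k+1}-p_k\|\le M/N$ for $k<N$. Suppose that, within distance $1/M$ of the run, there is a continuous field of admissible pairs $(A(p),C(p))$ such that $g$, $\partial g$ and $A$ are $M$-Lipschitz and
$$\|\partial g(p)-(A(p),-C(p))\|\le M\big(\|g(p)\|+\|\theta-\zeta\|+1/N\big). \tag{3}$$
Then for $N\ge K$,
$$\max_{k<N}\|\hat p_{\lfloor k/\kappa\rfloor}-p_k\|\le KN^{-3/4}.$$

To interpret (3), consider a network with three bounded derivatives, trained with a squared consistency loss on identically distributed views and weight decay $O(1/N)$. Let $J_x$ be its parameter Jacobian at $\theta$. The pair $(\mathbb E J_x^\top J_x,\mathbb E J_x^\top J_{x'})$ is admissible for any architecture, provided its first entry is at most $LI$. The left side of (3) is bounded by a constant times the root-mean-square residual plus $\|\theta-\zeta\|+1/N$. Hence (3) holds under the local error bound that the residual is $O(\|g\|+\|\theta-\zeta\|+1/N)$.

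For sufficiently large $M$, the instances of Theorem 2.1 satisfy the hypotheses of both theorems in this section. The threshold is therefore sharp in all three settings.

## 4 Related work

**Scaling rules from diffusions.** Li et al. (2021) and Malladi et al. (2022) justify scaling rules through stochastic differential equations, and Dang et al. (2026) treat Muon similarly. Busbridge et al. (2023), the closest work, prove a weak error bound $O(\eta)$ over $T/\eta$ steps for SGD with a model EMA at fixed $\kappa$. Our results keep $\eta$ fixed and allow $\kappa\eta L\gg1$.

**Momentum and critical batch sizes.** Increasing momentum with the batch size was proposed by Smith et al. (2018), and the averaging form of momentum in (2) is discussed by Defazio (2020). Lee et al. (2022), Garg & Dereziński (2026), Morwani et al. (2026) and Wang et al. (2026) quantify how momentum helps large-batch optimization of a fixed objective. They study convergence rates or risk, without teacher feedback. In Wang et al., the critical batch size grows with the data budget. Similarly, $N$ gradient steps on a fixed convex quadratic can be reproduced to fixed accuracy in $O(\sqrt N)$ rounds (Sachdeva & Vishnoi, 2014). Theorem 2.1 shows that feedback imposes a ceiling independent of $N$.

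**Lower bounds.** Chain constructions go back to Nemirovski & Yudin (1983). Goyal & Grand-Clément (2023) use one to rule out general acceleration of value iteration. Our speed argument is that of Courant et al. (1928), and our random rotation argument is a version, for parallel rounds, of the block Krylov reduction of Chewi et al. (2023).

**Stability analysis.** Frequency-domain certificates for optimizers were developed by Lessard et al. (2016). We use the Kalman–Yakubovich–Popov lemma (Rantzer, 1996) and the square-root inequality of Glaeser (1963). The new elements are the threshold, the rule and instance that meet at it, and the tracking estimate without contraction.

## 5 Conclusion

For SGD with a non-expansive EMA teacher, the worst-case limit on trading batch size for sequential steps is $\kappa_\star$. For slow teachers, it is twice the geometric mean of the student's fastest time scale $1/(\eta L)$ and the teacher's time scale $1/(1-\rho)$. The rule that attains it uses optimizer momentum, keeps that momentum below the teacher's, and corrects the resulting lag.

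## Appendix A: Limitations

The threshold concerns reproducing a run, in the worst case and in high dimension. A particular problem may allow a larger scaling, and finding some equilibrium may be easier. The constants $K$ and $\delta$ are not explicit, and the case $\kappa=\kappa_\star$ is undecided. Noise with an accumulated effect of order one is covered only for linear models. Adaptive optimizers and expansive teachers are outside our assumptions, and we do not claim that BYOL with a predictor satisfies them. The rule has not been tested experimentally.

## Appendix B: Energy estimates for the reference run

Constants in $\lesssim$ and $O(\cdot)$, and positive constants $c$, have the same dependencies as $K$. Write $\Delta p_k=p_{k+1}-p_k$. Averages of admissible pairs are admissible, and likewise for $H$-admissible pairs.

**Lemma B.1.** Let $(A,C)$ be $H$-admissible and $u=Aa-Cb$. For every vector $q$,
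$$2\langle a-q,u\rangle+\|b\|_A^2-\|a\|_A^2+\|q\|_A^2\ge\|b\|_{A-H}^2. \tag{4}$$
With $\mathcal E_H(a,b)=\|a\|^2+(\eta/\beta)\|b\|_H^2$,
$$\mathcal E_H(a-\eta u,\ \rho b+\beta a)\le\mathcal E_H(a,b)-\eta(1/L-\eta)\|u\|^2. \tag{5}$$

*Proof.* The left side of (4) equals $\|a-q\|_A^2-2\langle a-q,Cb\rangle+\|b\|_A^2$, so (4) follows from admissibility. Taking $q=u/L$ gives
$$2\langle a,u\rangle\ge\|a\|_H^2-\|b\|_H^2+\|u\|^2/L.$$
Expand $\|a-\eta u\|^2$ and use $\|\rho b+\beta a\|_H^2\le\rho\|b\|_H^2+\beta\|a\|_H^2$ to obtain (5). ∎

**Lemma B.2.** Let $J$ be the noise-free one-step matrix of (1) for $g=A\theta-C\zeta$, with $(A,C)$ admissible. Then
$$\|J^n(J-I)^i\|\lesssim(n+1)^{-i/2},\qquad i=0,1,2.$$

*Proof.* Let $\|p_0\|=1$. Inequality (5) bounds $\theta_n$, hence also its average $\zeta_n$, and gives $\sum_n\|\Delta\theta_n\|^2\lesssim1$. Since $\Delta\zeta_{n+1}=\rho\Delta\zeta_n+\beta\Delta\theta_n$, we have $\sum_n\mathcal E_A(\Delta p_n)\lesssim1$. The terms of this sum are nonincreasing by (5). Thus $\|\Delta\theta_n\|^2\lesssim1/(n+1)$, and the recursion gives the same bound for $\Delta\zeta_n$. This proves the cases $i=0,1$. For $i=2$, split $J^n$ into two nearly equal powers. ∎

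## Appendix C: Proof of the lower bound

We prove Theorem 2.1. By enlarging $K$, we may assume that $N$ is large. Note that $\kappa_\star>2$.

**A travelling signal.** Index a cycle of length $4N$ by $-2N<i\le2N$, and let $(Sx)_i=x_{i+1}$. Put
$$P=\tfrac{\sqrt L}2\big((1+\mu)I-(1-\mu)S\big),\qquad P_1=P^\top,\qquad P_2=S^{-1}P.$$
The matrix $P$ is normal with norm at most $\sqrt L$. Hence $P_1^\top P_1=P_2^\top P_2\preceq LI$, and the following pair is admissible:
$$\begin{aligned}A&=P_1^\top P_1=L\mu^2I+\tfrac L4(1-\mu^2)(2I-S-S^{-1}),\\ C&=P_1^\top P_2=L\mu^2I-\tfrac{L\mu}2(S-S^{-1})-\tfrac L4(1+\mu^2)(2I-S-S^{-1}).\end{aligned}$$

Let $s=(1/\kappa_\star-1/\kappa)/2$, and fix a nonzero smooth function $\varphi$ supported in $[0,s]$. Let $\Psi(x)$ be the multiple of $\varphi(x/N)$ with $\sum_i\Psi(i)^2=1$. For $0\le k\le N$, let $\Psi_k$ and $\Psi_k'$ be the vectors with entries $\Psi(i-k/\kappa_\star)$ and $\Psi'(i-k/\kappa_\star)$. Define
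$$\bar\zeta_k=\Psi_k,\qquad\bar\theta_k=\Psi_k-\Psi'_k/(\beta\kappa_\star).$$
By Taylor expansion, up to errors of Euclidean norm $O(N^{-2})$, both $\Delta\bar\theta_k$ and $\Delta\bar\zeta_k$ equal $-\Psi_k'/\kappa_\star$, and
$$\eta(A\bar\theta_k-C\bar\zeta_k)=\eta L\mu\Big(1-\frac\mu{\beta\kappa_\star}\Big)\Psi'_k=\frac{\Psi'_k}{\kappa_\star}.$$
The last equality is the definition of $\kappa_\star$. Thus $(\bar\theta,\bar\zeta)$ satisfies (1) with error $O(N^{-2})$ per step.

Start the true run at $\theta_0=\zeta_0=\Psi_0$. Since $\|\Psi_k'\|=O(1/N)$, the bound $\|J^n\|\lesssim1$ gives
$$\theta_N=\Psi_N+O(1/N),\qquad\zeta_N=\Psi_N+O(1/N),\qquad\|\Delta p_k\|\lesssim\|\Delta p_0\|=O(1/N).$$
Also $\|\Psi_N\|=1+O(1/N)$. The support of $\Psi_N$ is disjoint from
$$\mathcal I=[-N/\kappa,\ sN+N/\kappa].$$

**Hiding the coordinates.** Put $n=4N^2(2Q+1)$. Let all the matrices above act on the first factor of $\mathbb R^{4N}\otimes\mathbb R^n$, and start at $\Psi_0\otimes e_1$. Give the algorithm the loss $f(U\theta,U\zeta)$ and the initialization $U^\top(\Psi_0\otimes e_1)$, where $U$ is a uniformly random orthogonal matrix. Fix the algorithm's random seed.

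We generate $U$ as it is needed. At each stage it is specified on a subspace $\mathcal K$ and is conditionally uniform among orthogonal extensions. There are two operations.

- To compute $Uq$ for $q\notin\mathcal K$, send the new unit direction to a uniform unit vector in $(U\mathcal K)^\perp$. Generate that vector by projecting and normalizing a fresh standard Gaussian vector $G$. This enlarges $U\mathcal K$ by the span of $G$.
- To compute $U^\top q'$, choose a uniform preimage in $\mathcal K^\perp$ for the new unit direction, if there is one. This enlarges $U\mathcal K$ by the span of $q'$.

Both operations preserve the conditional uniform law. The initialization uses the second operation. In each round, first compute $Uq$ for both components $q$ of every query. Then apply $U^\top$ to $AUq$, $CUq$ and $C^\top Uq$, which determines all the answers. At the end, compute $U(\mathrm{output})$.

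At most $2Q+1$ Gaussian vectors are used in the first operation. Sample them in advance, view them as $4N\times n$ matrices, and let $Z\subset\mathbb R^n$ be the span of their rows. The space $\mathbb R^{4N}\otimes Z$ is invariant under $A,C,C^\top$, and these matrices enlarge supports by at most one site in each direction. Induction over the rounds gives
$$U(\mathrm{output})\in(\mathbb R^{\mathcal I}\otimes e_1)+(\mathbb R^{4N}\otimes Z).$$

Let $e'$ be the projection of $e_1$ onto $Z^\perp$. The vector $\Psi_N\otimes e'$ is orthogonal to the displayed space. Therefore
$$\|U(\mathrm{output})-\Psi_N\otimes e_1\|\ge\|\Psi_N\|\,\|e'\|.$$
The law of $Z$ is rotation invariant and $\dim Z\le n/N$, so $\mathbb E\|e'\|\ge\mathbb E\|e'\|^2\ge1-1/N$. Average over the seed, and fix a $U$ for which the expected distance is at least its mean over $U$. This proves the theorem. ∎

## Appendix D: Stability of the rule

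In Appendices D and E we rescale the loss and the noise so that $\kappa\eta=1$. This changes neither the runs nor $\eta L$. We then have
$$L<\kappa,\qquad\tau=\tfrac12\max\{1,\sqrt{dL}\},\qquad\hat\tau=\max\{\tfrac12,d\},$$
and $\kappa<\kappa_\star$ becomes
$$Lt(1-dt)<1\quad\text{for all }0<t\le1. \tag{6}$$

### D.1 A frequency inequality

Identify each filter with its transfer function, so that $\mathsf D=1-1/z$ and $\mathsf E_r=(1-r)/(1-r/z)$. Define
$$Y=\frac{\mathsf E_\gamma\Lambda_{c_1}}{z-1},\qquad T=1-d\,\mathsf E_{\hat\rho}\Lambda_{c_2}\mathsf D,$$
$$R=2\operatorname{Re}Y+h|Y|^2(1-|T|^2),\qquad\Pi=1+hR.$$
Since $\Pi=|1+hY|^2-|hYT|^2$, its positivity says that the student–teacher loop has gain below one at curvature $h$.

**Lemma D.1.** For sufficiently small $\delta$, the function $R$ is bounded and $\Pi\ge c>0$, uniformly over $0\le h\le L$ and $|z|=1$, $z\ne1$.

*Proof.* Use the subscript $0$ when both factors $\Lambda$ are replaced by $1$. On the unit circle, direct calculation gives
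$$\operatorname{Re}Y_0=-\tau|\mathsf E_\gamma|^2,\qquad1-|T_0|^2=d(2\hat\tau-d)|\mathsf E_{\hat\rho}\mathsf D|^2.$$
Hence
$$\Pi_0=1-2h\tau|\mathsf E_\gamma|^2+h^2d(2\hat\tau-d)|\mathsf E_\gamma|^2|\mathsf E_{\hat\rho}|^2,$$
which extends smoothly to $z=1$.

If $d\le1/2$, then (6) at $t=1$ gives $dL\le(1-d)L<1$. Thus $\gamma=\hat\rho=0$, and $\Pi_0=(1-hd)(1-h(1-d))>0$.

If $d>1/2$, then (6) at $t=1/(2d)$ gives $L<4d$. Thus $L/4<\tau<d=\hat\tau$, and
$$\Pi_0=(1-h\tau|\mathsf E_\gamma|^2)^2+h^2|\mathsf E_\gamma|^2\big(\hat\tau^2|\mathsf E_{\hat\rho}|^2-\tau^2|\mathsf E_\gamma|^2\big).$$
For $z=e^{i\vartheta}$,
$$\tau^2|\mathsf E_\gamma|^2=\big(\tau^{-2}\cos^2(\vartheta/2)+4\sin^2(\vartheta/2)\big)^{-1},$$
and likewise for $\hat\tau,\hat\rho$. The second term of $\Pi_0$ is therefore positive unless $h=0$ or $z=-1$. In those cases $\Pi_0$ equals $1$ or $(1-h/(4\tau))^2$, both positive. By compactness, $\Pi_0$ is bounded away from zero.

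Now let $\chi=\mathsf E_{1-\delta}(z)$. We have $|\chi|\le1$, $\operatorname{Re}\chi\ge0$, and $\chi\mathsf D=\delta(1-\chi)/(1-\delta)=O(\delta)$. In this proof, implied constants are independent of $\delta$. It follows that $\chi G(z)=\chi G(1)+O(\delta)$ for every fixed Lipschitz function $G$ on the circle. Using $\mathsf D^2=-|\mathsf D|^2/z$, we have
$$Y=Y_0+c_1\chi\mathsf E_\gamma/z,\qquad T=T_0+dc_2\chi\mathsf E_{\hat\rho}|\mathsf D|^2/z,\qquad|Y\mathsf D|^2=|\mathsf E_\gamma|^2+O(\delta).$$
Consequently
$$R=R_0+2(c_1-hdc_2)\operatorname{Re}\chi+O(\delta),$$
which is bounded. The definitions of $c_1,c_2$ give
$$\Pi_0(h,1)+2h(c_1-hdc_2)=1-h/\kappa+\rho h^2d^2.$$
Therefore
$$\Pi=(1-\operatorname{Re}\chi)\,\Pi_0+(\operatorname{Re}\chi)\,(1-h/\kappa+\rho h^2d^2)+O(\delta).$$
Since $L<\kappa$, both terms of this convex combination are bounded away from zero. Choose $\delta$ small. ∎

### D.2 An energy function

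Apply the two filters in (2) to a scalar sequence with $x_{j+1}=x_j-u_j$, and call the outputs $a_j,b_j$. Their transfer functions from $u$ are $-Y$ and $-YT$. The differences $a-x$ and $b-x$ are stable rational filters of the past inputs. Hence there is a realization with state $X=(x,\phi)$,
$$x^+=x-u,\qquad\phi^+=\Phi\phi+\Gamma u,\qquad a=x+\ell_1^\top\phi,\qquad b=x+\ell_2^\top\phi, \tag{7}$$
where $\Phi$ has spectral radius below one. For vectors, apply (7) coordinatewise.

**Lemma D.2.** There is $h_0>0$ and, for each symmetric $0\preceq A\preceq LI$, a quadratic form $V_A(X)\asymp\|X\|^2$ with the following properties. Put
$$s_A(X,u)=2\langle a,u\rangle+\|b\|_A^2-\|a\|_A^2-\langle u,(A+h_0I)^{-1}u\rangle.$$
Then
$$V_A(X^+)-V_A(X)+s_A(X,u)\le-c(\|\phi\|+\|u\|)^2, \tag{8}$$
$$V_{A'}(X)-V_A(X)=d\langle x,(A'-A)x\rangle+O(\|A'-A\|\,\|X\|\,\|\phi\|). \tag{9}$$

*Proof.* First let $A=h$ be scalar. Set $\psi=(\ell_2-\ell_1)^\top(I-\Phi)^{-1}\phi$. Since $Y(1-T)\to d$ as $z\to1$, we have
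$$b-a=du-(\psi^+-\psi).$$
Let $V_h^0=(1+hd)x^2+2hx\psi$. In the form
$$\mathcal F_h=V^0_h(X^+)-V^0_h(X)+s_h(X,u),$$
all terms containing $x$ cancel, so it depends only on $(\phi,u)$.

Evaluate its Hermitian extension at $u=1$, $x=-1/(z-1)$ and $\phi=(zI-\Phi)^{-1}\Gamma$, with $|z|=1$ and $z\ne1$. Then $X^+=zX$, so
$$\mathcal F_h=-R-\frac1{h+h_0}=-\frac{\Pi+h_0R}{h+h_0}.$$
By Lemma D.1 this is uniformly negative for small $h_0$. By continuity, it is also negative at $z=1$.

We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 2). It states that if $\Phi$ has no eigenvalue on the unit circle and a real quadratic form satisfies $\mathcal F((zI-\Phi)^{-1}\Gamma,1)<0$ for all $|z|=1$, then some symmetric $\Omega$ makes
$$\mathcal F(\phi,u)+(\phi^+)^\top\Omega\phi^+-\phi^\top\Omega\phi$$
negative definite. The strict version does not require controllability.

For each $h$, the suitable matrices $\Omega$ form a convex set, and suitability is an open condition in $(h,\Omega)$. A partition of unity gives a continuous choice on $[0,L]$. Uniform approximation then gives a polynomial choice $\Omega(h)$. By compactness, $V_h=V_h^0+\phi^\top\Omega(h)\phi$ satisfies (8) with a uniform $c$.

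It remains to prove positivity. Taking $h=u=0$ gives $\Phi^\top\Omega(0)\Phi\prec\Omega(0)$. Since $\Phi$ is stable, $\Omega(0)\succ0$, so $V_0$ is positive definite. Suppose $h>0$ is the first value at which positivity fails. Then $V_h$ is positive semidefinite and vanishes at some $X\ne0$. With $u=ha$, we have $s_h\ge0$ and $(\phi,u)\ne0$. So (8) gives $V_h(X^+)<0$, a contradiction.

For a matrix $A$, sum the scalar forms in an orthonormal eigenbasis. The result is polynomial in $A$, and its part not involving $\phi$ is $\|x\|^2+d\|x\|_A^2$. Polynomials are Lipschitz in operator norm on bounded sets of matrices, independently of dimension. This proves (9). ∎

## Appendix E: Proofs of the tracking theorems

### E.1 The lags match

Number the steps so that the rule starts at time zero, and put $\theta_k=\zeta_0$ for $k<0$. Then $\zeta_k=\beta\sum_{i\ge0}\rho^i\theta_{k-1-i}$. Let $\tilde p_j=(\tilde\theta_j,\tilde\zeta_j)$ be the result of applying the filters in (2) to the sequence $(\theta_{\kappa j})_j$. Write $\operatorname{av}$ for the average over $k\in I_j$.

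The error $x_j=y_j-\theta_{\kappa j}$ follows (7), with $X_0=0$, outputs $(a_j,b_j)=\hat p_j-\tilde p_j$, and input
$$u_j=g(\hat p_j)-\operatorname{av}g(p_k)+\nu_j,\qquad\nu_j=\operatorname{av}\big(\xi_k(\hat p_j)-\xi_k(p_k)\big).$$
For $k\in I_j$, define
$$\alpha_k=\tilde\theta_j-\theta_k,\qquad\omega_k=(\tilde\zeta_j-\tilde\theta_j)-(\zeta_k-\theta_k),\qquad\pi_k=g(\hat p_j)-g(p_k)-u_j.$$
Thus $\operatorname{av}\pi_k=-\nu_j$ and
$$\hat p_j-p_k=(a_j+\alpha_k,\ b_j+\alpha_k+\omega_k). \tag{10}$$
Since $\theta_k-\zeta_k=\Delta\zeta_k/\beta$, we also have
$$\operatorname{av}\omega_k=r_{j+1}-r_j,\qquad r_j=d\big[\zeta_{\kappa j}-(\mathsf E_{\hat\rho}\Lambda_{c_2}\tilde\theta)_{j-1}\big]. \tag{11}$$

Call a quantity a *local sum* of a sequence if it is a linear combination of the terms with index $i\le\kappa(j+1)$, with scalar coefficients decaying geometrically in $\kappa(j+1)-i$, uniformly in $j$.

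**Lemma E.1.** The quantities $\alpha_k$, $\Delta p_k$ and $\tilde p_{j+1}-\tilde p_j$ are local sums of $\mathsf D\theta$. The quantities $\operatorname{av}\alpha_k$, $\omega_k$, $r_j$ and $r_{j+1}$ are local sums of $\mathsf D^2\theta$.

*Proof.* All are local sums of $\theta$ that vanish on constant sequences. Summation by parts proves the first claim. For the second, it suffices to check vanishing on $\theta_k=k/\kappa$ and to sum by parts again.

On a sequence of slope one, $\mathsf E_\gamma$ subtracts $\tau-\frac12$, $\mathsf E_{\hat\rho}$ subtracts $\hat\tau-\frac12$, and $\Lambda_c$ adds $c$. Hence
$$\tilde\theta_j=j+\tfrac12-\tfrac1{2\kappa}=\operatorname{av}\theta_k,\qquad\tilde\theta_j-\tilde\zeta_j=d=\theta_k-\zeta_k,$$
and $(\mathsf E_{\hat\rho}\Lambda_{c_2}\tilde\theta)_{j-1}=j-d=\zeta_{\kappa j}$. ∎

For $0\le j<N/\kappa$, collect these quantities into
$$\begin{aligned}w_j&=\|\operatorname{av}\alpha_k\|+\|r_j\|+\|r_{j+1}\|+\sum_{k\in I_j}(\|\omega_k\|+\|\pi_k\|),\\ v_j&=w_j+\|\tilde p_{j+1}-\tilde p_j\|+\sum_{k\in I_j}(\|\alpha_k\|+\|\Delta p_k\|).\end{aligned}$$
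For $i=1,2$, let
$$\Sigma_i=\sum_{k\le N}\|(\mathsf D^i\theta)_k\|^2+\sum_{0\le k<N}\big(\|\xi_k(p_k)\|^2+\|\xi_k(\hat p_{\lfloor k/\kappa\rfloor})\|^2\big).$$
By (1), $\pi_k$ is a local sum of $\mathsf D^2\theta$ plus noise terms from block $j$. We have $\Sigma_2\le4\Sigma_1$, and telescoping gives $\|(\mathsf D\theta)_k\|^2\le2\sqrt{\Sigma_1\Sigma_2}$. Lemma E.1 and Young's convolution inequality therefore yield
$$\sum_jv_j^2\lesssim\Sigma_1,\qquad\sum_jw_j^2\lesssim\Sigma_2,\qquad\max_jv_j^2+\sum_jv_jw_j\lesssim\sqrt{\Sigma_1\Sigma_2}. \tag{12}$$

### E.2 The tracking estimate

Call the setting of Theorem 2.2 the *convex case* and that of Theorem 3.2 the *slow case*. Put $E_j=\|X_j\|+v_j$. By (10), $\|\hat p_j-p_k\|\lesssim E_j$ for $k\in I_j$. Define
$$\mathcal R=\sqrt{\Sigma_1\Sigma_2}+\max_{n\le N/\kappa}\Big|\sum_{j<n}\mathbf 1_{\{\|x_j\|\le1\}}\langle x_j,\nu_j\rangle\Big|.$$

**Proposition E.2.** There is $e_0\in(0,1)$ such that, if $n<N/\kappa$ and $E_j\le e_0$ for all $j<n$, then
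$$E_n^2\le K\mathcal R\exp\Big(K\sum_{j<n}\lambda_j\Big).$$
Here $\lambda_j=v_j^2$ in the convex case, and $\lambda_j=v_j+E_j^2+1/N$ in the slow case.

*Proof.* Fix $j<n$. Put
$$F_j=\|\phi_j\|+\|u_j\|,\qquad m_j=(F_j+v_j)E_j.$$
Since $g$ is Lipschitz, $F_j\lesssim E_j$. The vectors $a_j-x_j$, $b_j-x_j$ and $X_{j+1}-X_j$ are $O(F_j)$. All points used below lie within $O(E_j)$ of $p_{\kappa j}$, so for small $e_0$ the local hypotheses of the slow case apply.

*Step 1: linearization.* For $k\in I_j$, let $(A^k,C^k)$ be the average of $(A,C)$ along the segment from $p_k$ to $\hat p_j$. Put $A_j=A^{\kappa j}$. Then
$$\|A^k-A_j\|\lesssim v_j,\qquad\|A_{j+1}-A_j\|\lesssim F_j+v_j.$$
With $(a,b)$ denoting the vector (10),
$$u_j+\pi_k=A^ka-C^kb+O(\iota_jE_j).$$
In the convex case $\iota_j=0$. In the slow case we may take $\iota_j=F_j+v_j+E_j^2+1/N$, by (3). Indeed, $\|g\|+\|\theta-\zeta\|$ is $O(F_j+v_j+1/N)$ at both endpoints, and $g$ differs from its linear interpolation by $O(E_j^2)$.

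*Step 2: averaging the admissibility inequality.* Apply (4) to $(A^k,C^k)$ with $q=(A_j+h_0I)^{-1}u_j$. Use $H=A^k$ in the slow case. Replacing $A^ka-C^kb$ by $u_j+\pi_k$ costs $O(\iota_jE_j^2)$. Since $b-a=O(F_j+w_j)$, replacing $A^k$ by $A_j$ in the remaining terms on the left costs $O(m_j(F_j+w_j))$.

Now average over $k$. By (10) and (11), up to errors $O((F_j+v_j)w_j)$,
$$\begin{aligned}\operatorname{av}\langle a-q,u_j+\pi_k\rangle&=\langle a_j-q,u_j\rangle-\langle x_j,\nu_j\rangle,\\ \operatorname{av}\langle b-a,A_j(a+b)\rangle&=\|b_j\|_{A_j}^2-\|a_j\|_{A_j}^2+2\langle A_jx_j,r_{j+1}-r_j\rangle.\end{aligned}$$
Also $\|q\|_{A_j}^2\le\langle q,u_j\rangle$. We obtain
$$s_{A_j}(X_j,u_j)+2\langle A_jx_j,r_{j+1}-r_j\rangle-2\langle x_j,\nu_j\rangle\ge G_j-O(\mathrm{err}_j), \tag{13}$$
where
$$G_j=\operatorname{av}\|\hat\zeta_j-\zeta_k\|^2_{A^k-H}\ge0,\qquad\mathrm{err}_j=(F_j+v_j)w_j+m_j(F_j+w_j)+m_j^2+\iota_jE_j^2.$$

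*Step 3: the energy increment.* Let
$$W_j=V_{A_j}(X_j)-2\langle A_jx_j,r_j\rangle+2\sum_{i<j}\langle x_i,\nu_i\rangle.$$
Combine (8), (9) and (13), using $A_{j+1}x_{j+1}-A_jx_j=O(F_j+m_j)$. This gives
$$W_{j+1}-W_j\le-cF_j^2-G_j+d\langle x_j,(A_{j+1}-A_j)x_j\rangle+O(\mathrm{err}_j). \tag{14}$$

*Step 4: the changing Hessian.* We claim that the third term of (14) is at most $G_j+O(\mathrm{err}_j)$. In the slow case it is $O((F_j+v_j)E_j^2)=O(\iota_jE_j^2)$.

In the convex case, fix a vector $z$. The function $\mathcal N(p)=\|z\|^2_{A(p)-H}$ is nonnegative everywhere and has an $M\|z\|^2$-Lipschitz gradient. Minimizing its quadratic upper bound gives Glaeser's inequality $\|\nabla\mathcal N\|^2\le2M\|z\|^2\mathcal N$. Thus $\sqrt{\mathcal N}$ is $O(\|z\|)$-Lipschitz. By Minkowski's inequality, this passes to the segment averages:
$$\big|\|z\|_{A^k-H}-\|z\|_{A_j-H}\big|\lesssim v_j\|z\|,\qquad\big|\|z\|_{A_{j+1}-H}-\|z\|_{A_j-H}\big|\lesssim(F_j+v_j)\|z\|.$$
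Since $\operatorname{av}(\hat\zeta_j-\zeta_k)=x_j+O(F_j+w_j)$, the first bound gives
$$\|x_j\|_{A_j-H}\le\sqrt{G_j}+O(F_j+w_j+m_j).$$
The second bound then gives
$$d\langle x_j,(A_{j+1}-A_j)x_j\rangle\le O(m_j)\|x_j\|_{A_j-H}+O(m_j^2)\le G_j+O(\mathrm{err}_j),$$
as claimed.

*Step 5: summation.* We have $m_j\le e_0F_j+v_jE_j$ and $w_j\le v_j$. For small $e_0$, Young's inequality lets $-cF_j^2$ absorb every occurrence of $F_j$ in $\mathrm{err}_j$. What remains is
$$W_{j+1}-W_j\lesssim v_jw_j+\lambda_jE_j^2.$$
Sum from $W_0=0$, and use $V_{A_n}(X_n)\asymp\|X_n\|^2$, $\|r_n\|\le v_n$ and (12). This yields $E_n^2\lesssim\mathcal R+\sum_{j<n}\lambda_jE_j^2$. The same holds at all earlier indices, so the discrete Grönwall inequality completes the proof. ∎

### E.3 Proof of Theorem 2.2

Return temporarily to the original time indices. Put $N'=n_0+N$, so that $N'\sigma^2\le1$. Let $\mathcal T$ be the noise-free update map and $\mathcal D(p)=\mathcal T(p)-p$. Averaging the Jacobian along a segment and applying (5) gives
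$$\mathcal E_H(\mathcal Tp-\mathcal Tp')\le\mathcal E_H(p-p')-c\|g(p)-g(p')\|^2. \tag{15}$$

First take $p=p_k$ and $p'=(\theta^\star,\theta^\star)$. Each noise term adds $O(\sigma^2)$ to the expected energy. Hence $\sum_{k<N'}\mathbb E\|g(p_k)\|^2\lesssim1$, and likewise for $\Delta\theta_k$. Since
$$\theta_{k+1}-\zeta_{k+1}=\rho(\theta_k-\zeta_k)+\Delta\theta_k, \tag{16}$$
the numbers $\mathcal M_k=\mathbb E\,\mathcal E_H(\mathcal D(p_k))$ satisfy $\sum_{k<N'}\mathcal M_k\lesssim1$.

Next take $(p,p')=(p_{k+1},p_k)$, and put $\xi'=(\eta\xi_k(p_k),0)$. The two arguments of $\mathcal E_H$ in (15) are $\mathcal D(p_{k+1})-\xi'$ and $\mathcal D(p_k)-\xi'$. Because $\mathcal D(p_{k+1})=\mathcal D(\mathcal Tp_k)+O(\|\xi'\|)$, all noise terms have expectation $O(\sigma^2)$. Therefore
$$\mathcal M_{k+1}\le\mathcal M_k-c\,\mathbb E\|g(p_{k+1})-g(p_k)\|^2+O(\sigma^2).$$
Together with the bound on the sum, this gives $\mathcal M_k\lesssim1/(k+1)+N'\sigma^2$. Summing from $n_0$ and using (16), we find
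$$\mathbb E\Big[\|\theta_{n_0}-\zeta_{n_0}\|^2+\|g(p_{n_0})\|^2+\sum_{n_0\le k<N'}\|g(p_{k+1})-g(p_k)\|^2\Big]\lesssim\varepsilon.$$

For the rule started at $n_0$, it follows that $\mathbb E\Sigma_1\lesssim1$ and $\mathbb E\Sigma_2\lesssim\varepsilon$. The sum in $\mathcal R$ is a martingale with variance $O(N\sigma^2)$. By the Cauchy–Schwarz and Doob inequalities, $\mathbb E\mathcal R\lesssim\sqrt\varepsilon$.

By Markov's inequality, $\Sigma_1\lesssim1$ and $\mathcal R\lesssim\sqrt\varepsilon$ with probability at least $0.99$. On this event $\sum_j\lambda_j\lesssim1$ by (12). For small $\varepsilon$, induction using Proposition E.2 gives $E_n^2\le K\sqrt\varepsilon\le e_0^2$ for all $n<N/\kappa$. ∎

### E.4 Proof of Theorem 3.2

Here $\Sigma_1\lesssim1/N$. Let $(A^{(k)},C^{(k)})$ be the average of $(A,C)$ along the segment from $p_k$ to $p_{k+1}$. On that segment the right side of (3) is $O(1/N)$, so
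$$g(p_{k+1})-g(p_k)=A^{(k)}\Delta\theta_k-C^{(k)}\Delta\zeta_k+O(N^{-2}).$$
Using (5) and $\|A^{(k+1)}-A^{(k)}\|\lesssim1/N$, we get, for $k\le N-2$,
$$\mathcal E_{A^{(k+1)}}(\Delta p_{k+1})\le\mathcal E_{A^{(k)}}(\Delta p_k)-c\|g(p_{k+1})-g(p_k)\|^2+O(N^{-3}).$$
Summation gives $\Sigma_2\lesssim N^{-2}$, since the two initial second differences are $O(1/N)$. Hence $\mathcal R\lesssim N^{-3/2}$. Also $\sum_jv_j\lesssim1$ by (12).

If $E_j^2\le1/N$ for all $j<n$, then $\sum_{j<n}\lambda_j\lesssim1$, and Proposition E.2 gives $E_n^2\lesssim N^{-3/2}$. For large $N$, this closes the induction. ∎

### E.5 Proof of Theorem 3.1

Translate so that $\theta^\star=0$. Lemma B.2 and orthogonality of martingale differences give
$$\mathbb E\|p_k\|^2\lesssim1+\sigma^2\sum_{i<k}(1+\mathbb E\|p_i\|^2).$$
By Grönwall's inequality, $\mathbb E\|p_k\|^2\lesssim1$ and $\mathbb E\|\xi_k(p_k)\|^2\lesssim\sigma^2$.

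Let $\hat J$ be the one-step matrix of (7) under the feedback $u=Aa-Cb$, and put $\mathcal Bu=(-u,\Gamma u)$. Under this feedback, (4) with $q=(A+h_0I)^{-1}u$ shows that $s_A\ge0$. Thus (8) gives
$$V_A(\hat JX)\le V_A(X)-c\|(\hat J-I)X\|^2.$$
The sequence $V_A(\hat J^n(\hat J-I)X)$ is therefore nonincreasing, with sum $O(\|X\|^2)$. Hence
$$\|\hat J^n\|\lesssim1,\qquad\|\hat J^n(\hat J-I)\|\lesssim(n+1)^{-1/2}.$$

By (10), (11) and the identity $\mathcal B(A-C)z=(\hat J-I)(z,0)$,
$$X_{j+1}=\hat JX_j+(\hat J-I)(\operatorname{av}\alpha_k,0)-\mathcal BC(r_{j+1}-r_j)+\mathcal B\nu_j.$$
Let $X'_n$ solve this recursion without its last term. Since $r_0=0$, summation by parts gives
$$\|X'_n\|\lesssim\sum_{j<n}\frac{\|\operatorname{av}_{k\in I_j}\alpha_k\|+\|r_{j+1}\|}{\sqrt{n-j}}. \tag{17}$$

Both $X_n'$ and $\tilde p_n-p_k$, for $k\in I_n$, are deterministic linear functions of $\theta_0$ and the vectors $\xi_l(p_l)$. Consider the response to a single unit input in block $i\le n$, treating $\theta_0$ as an input in block zero. By Lemmas B.2 and E.1, the numerator in (17) vanishes for $j<i$ and is $O(1/(j-i+1))$ afterwards. The response of $X_n'$ is therefore
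$$O\big(\log(n-i+2)/\sqrt{n-i+1}\big).$$
The same lemmas bound the response of $\tilde p_n-p_k$ by $O((n-i+1)^{-1/2})$.

Let $\epsilon_n=\max_{k\in I_n}\mathbb E\|\hat p_n-p_k\|^2$. The $\nu_j$ are martingale differences with $\mathbb E\|\nu_j\|^2\le\sigma^2\epsilon_j$. Adding the squared responses by orthogonality gives
$$\epsilon_n\lesssim\frac{\log^2(n+2)}{n+1}+\sigma^2\log^3(n+2)+\sigma^2\sum_{j<n}\epsilon_j.$$
Since $(n+1)\sigma^2\lesssim1$, Grönwall's inequality applied to the partial sums gives $\sum_{j<n}\epsilon_j\lesssim\log^3(n+2)$. Substituting back yields $\epsilon_n\lesssim\log^3(n+2)/(n+1)$. ∎
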